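# A parity law for restarted vector extrapolation with fixed test vectors

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the behaviour of the incomplete (restarted) forms of the topological epsilon algorithm (TEA) and of the modified minimal polynomial extrapolation (MMPE) on slowly convergent linear iterations with spectrum in $[0,1)$, when the test vectors are kept from one cycle to the next. Each cycle after the first consists of a bounded, positive number of basic iterations and an extrapolation of width $p$. The outcome is governed by the parity of $p$.

Our main theorem applies to the TEA for symmetric positive definite splittings, with the initial residual as test vector. It requires the first extrapolation to see mainly slow modes. If the residual has more than $p$ modes, this holds whenever the iteration is sufficiently damped. If it has more than $p$ slow modes, it holds after enough initial iterations. Then no breakdown occurs, the method diverges geometrically for odd $p$, and for even $p$ a whole cycle asymptotically gains less than one basic iteration. The limiting direction and the exact rate are determined by the first cycle. The same law holds for the MMPE and the TEA with generic test vectors and without symmetry, provided that the $p+1$ dominant eigenvalues are simple and close to one, the starting vector is generic, and the first cycle is long enough.

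*Mathematics Subject Classification:* 65F10, 65B05

## 1. Introduction

Four methods are commonly used to accelerate a vector sequence: the reduced rank extrapolation (RRE), the minimal polynomial extrapolation (MPE), the MMPE [3], [12], [14] and the TEA [3]. Surveys can be found in [16] and [8]. For linear iterations all four are projection methods [13]. The first two take their test vectors from the sequence itself, while the last two use vectors chosen beforehand.

To limit storage, these methods are run in cycles. Jbilou and Sadok [9] defined a common incomplete form for all four, in which some basic iterations precede each extrapolation. They proved convergence results for the RRE only. Sidi and Shapira [15] later obtained bounds which explain the benefit of the basic iterations for the RRE. The incomplete TEA was tested numerically by Gander, Golub and Gruntz [7]. For the MMPE and the TEA, Sidi, Ford and Smith [14] showed that a single extrapolation of width $p$ asymptotically removes the $p$ dominant modes of the error. This suggests that the four methods should also behave alike in cycles. To our knowledge, the question has not been analysed for the MMPE and the TEA.

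We will show that they behave quite differently. At the end of a cycle the residual already satisfies the conditions which define the next extrapolation. That extrapolation therefore tries to return to it, and it undoes the basic iterations up to an interpolation error of order $p+1$. The sign of this error decides between divergence and very slow convergence.

In Sect. 3 we make this precise near an invariant subspace, for general matrices and test vectors. Sect. 4 contains the main result, Theorem 4, which is global. It concerns the TEA under a positivity assumption on the test vector and a smoothness assumption on the first cycle. The threshold in the latter does not depend on the dimension, the condition number or the gaps between eigenvalues.

Under these assumptions, let $\theta_1<\dots<\theta_p$ be the zeros of the first extrapolation polynomial. We prove that the residual concentrates on exactly $p+1$ eigenvalues. These are the two neighbours of each of $\theta_p,\theta_{p-2},\dots$, together with the smallest eigenvalue when $p$ is even. Each cycle asymptotically multiplies the residual by
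$$\frac1{1+(-1)^pE},$$
where $E\in(0,1)$ is given explicitly by these eigenvalues. In Sect. 5 we apply the theorem to the discrete Poisson equation.

The closest results in spirit are those of Akaike [2] and Forsythe [5] on the limiting directions of steepest descent and restarted conjugate gradients; see [4] for the recent resolution of Forsythe's conjecture. We borrow from them the idea of regarding a cycle as a transformation of a probability measure. Their methods renew the test space in each cycle and always converge. A special case of our iteration is also related to the factorization method of Lin [11], whose local convergence was studied by Aitken [1].

All statements refer to exact arithmetic. They do not cover implementations which select new test vectors in every cycle, such as the MMPE with pivoting [10].

**Notations:** $(\cdot,\cdot)$ is the Euclidean inner product, and $K_j(v,C)=\mathrm{span}\{v,Cv,\dots,C^{j-1}v\}$. We write $\mathcal P_j$ for the real polynomials of degree at most $j$ and $F[z_0,\dots,z_j]$ for a divided difference. For polynomials $g$ and $\omega$, $\lfloor g/\omega\rfloor$ is the quotient in the division of $g$ by $\omega$.

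## 2. Incomplete forms of the MMPE and the TEA

Consider a real nonsingular system $Ax=f$ of order $N$ and a nonsingular matrix $M$. Put $C=M^{-1}A$, $B=I-C$ and $b=M^{-1}f$. The basic iteration is
$$s_{j+1}=Bs_j+b .$$
With $r(x)=b-Cx$, we have $\Delta s_j=s_{j+1}-s_j=r(s_j)=B^jr(s_0)$.

The extrapolation of width $p\ge1$ is $t_p^{(n)}=\sum_{j=0}^p\alpha_js_{n+j}$, where $\sum_j\alpha_j=1$ and, for $i=0,\dots,p-1$,
$$\sum_{j=0}^p\alpha_j(y_{i+1},\Delta s_{n+j})=0\quad\text{(MMPE)},\qquad \sum_{j=0}^p\alpha_j(y,\Delta s_{n+i+j})=0\quad\text{(TEA)}.$$
Thus the TEA is the MMPE with $y_i=(B^{\mathrm T})^{i-1}y$. Let $Y$ be the matrix with columns $y_1,\dots,y_p$.

The $k$-th cycle of the incomplete method [9, Sect. 5] starts the basic iteration at $s_0=x_{k-1}$ and returns $x_k=t_p^{(q_k)}$. Throughout the paper $Y$ and $p$ are fixed, and
$$q_1\ge1,\qquad 1\le q_k\le q\quad\text{for }k\ge2. \tag{2.1}$$
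The residuals $r_k=r(x_k)$ satisfy
$$r_k=\varphi_k(C)\,r_{k-1},\qquad \varphi_k(z)=(1-z)^{q_k}P_k(z), \tag{2.2}$$
where $P_k$ is determined by
$$P_k\in\mathcal P_p,\qquad P_k(0)=1,\qquad Y^{\mathrm T}r_k=0. \tag{2.3}$$
We say that the cycle exists if this square linear system for $P_k$ is nonsingular, and that it breaks down otherwise. The value $q_k=0$ is excluded for $k\ge2$ because $P_k=1$ would then solve (2.3).

## 3. Analysis of the incomplete MMPE

The results of this section include the TEA as a special case. We first assume the following.

**(V)** $V$ is a $C$-invariant subspace of dimension $p+1$ on which $B$ is nonsingular. The space $V\cap\ker Y^{\mathrm T}$ is spanned by one vector $v$, and $K_{p+1}(v,C)=V$.

For $m\ge1$, let $H_m\in\mathcal P_p$ interpolate $(1-z)^{-m}$ at the eigenvalues of $C|_V$, counted with multiplicity. Then $B^mH_m(C)$ is the identity on $V$. When $H_m(0)\ne0$ we set
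$$\mu_m=1/H_m(0). \tag{3.1}$$

**Theorem 1.** *Assume (V). A cycle with $m$ basic iterations starting from the residual $v$ exists if and only if $H_m(0)\neq0$. It then produces the residual $\mu_mv$.*

*Proof.* The map $P\mapsto B^mP(C)v$ is a bijection from $\mathcal P_p$ onto $V$, and it sends $H_m$ to $v$. Hence $Y^{\mathrm T}B^mP(C)v=0$ exactly when $P$ is a multiple of $H_m$. It remains to impose $P(0)=1$. □

The factor $\mu_m$ does not depend on the test vectors. Neither does the following stability condition.

**Theorem 2.** *Assume (V), and let $V$ have an invariant complement $W$. Suppose that, for $m=1,\dots,q$, $H_m(0)\ne0$ and $B^mH_m(C)|_W$ has spectral radius less than one. If $r_1\neq0$ and the line spanned by $r_1$ is close enough to that spanned by $v$, then all later cycles exist and*
$$\frac{r_k}{\mu_{q_2}\cdots\mu_{q_k}}\quad\text{tends to a nonzero multiple of }v. \tag{3.2}$$

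*Proof.* Since $Y^{\mathrm T}$ maps $V$ onto $\mathbb R^p$, there is a linear map $L:W\to V$ such that
$$\ker Y^{\mathrm T}=\mathrm{span}\{v\}\oplus\{w+Lw:\ w\in W\}.$$
Let $r=\alpha(v+w+Lw)$ with $\alpha\ne0$ and $w$ small. By Theorem 1 and continuity, the cycle with $m$ basic iterations exists, and its polynomial is
$$\varphi(z)=\mu_m(1-z)^mH_m(z)+O(\|w\|).$$
Write the new residual as $\alpha'(v+w'+Lw')$. Then $\alpha'=\alpha\mu_m(1+O(\|w\|))$. Comparing the components in $W$ gives $\alpha'w'=\alpha\varphi(C)w$, so that
$$w'=B^mH_m(C)w+O(\|w\|^2).$$
The operators $B^mH_m(C)|_W$ are polynomials in $C|_W$, so they are triangular in a common complex basis. After a diagonal scaling of this basis they are all strict contractions in one norm. Hence $w$ tends to zero geometrically, and the product of the factors $1+O(\|w\|)$ has a nonzero limit. □

We now evaluate these quantities for real eigenvalues. Put $\gamma_m=\binom{p+m}{p+1}$.

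**Lemma 1.** *Let $H_m\in\mathcal P_p$ interpolate $F(z)=(1-z)^{-m}$ at $0<\lambda_0<\dots<\lambda_p<1$. Then*
$$H_m(0)=1+(-1)^pE_m,\qquad E_m=\lambda_0\cdots\lambda_p\,F[0,\lambda_0,\dots,\lambda_p], \tag{3.3}$$
*and the following hold.*

i) $\gamma_m\lambda_0\cdots\lambda_p\le E_m\le\gamma_m\lambda_0\cdots\lambda_p\,(1-\lambda_p)^{-p-m}$.

ii) *If $\lambda_p\le1/(m+1)$, then $E_m<2$.*

iii) *If $\lambda_p<1/2$, then $1+E_m\le(1-2\lambda_p)^{-m}$.*

iv) $0\le(1-z)^mH_m(z)<1$ *for* $\lambda_p<z\le1$.

*Proof.* Formula (3.3) is the interpolation error formula at $z=0$.

We have $F[0,z]=\sum_{j=1}^m(1-z)^{-j}$. Hence, for some $\xi\in[\lambda_0,\lambda_p]$,
$$F[0,\lambda_0,\dots,\lambda_p]=\sum_{j=1}^m\binom{p+j-1}{p}(1-\xi)^{-p-j}.$$
The binomial coefficients add up to $\gamma_m$, which gives i).

Since $\gamma_m\le m^p(m+1)/2$, the assumption of ii) and the bound i) give
$$E_m\le\gamma_m\,m^{-p-1}(1+1/m)^{m-1}\le\tfrac12(1+1/m)^m<2 .$$

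Write $F=\sum F_iz^i$, where $F_i>0$. For $i>p$, the divided difference of $z^i$ at $0,\lambda_0,\dots,\lambda_p$ is at most $\binom{i-1}{p}\lambda_p^{i-p-1}$. Thus $E_m\le\sum_{i>p}F_i(2\lambda_p)^i$, and iii) follows.

Finally, all divided differences of $F$ on $[0,1)$ are positive. For $\lambda_p<z<1$, Newton's formula and the error formula therefore give $0<H_m(z)<F(z)$. The case $z=1$ is clear. □

**Theorem 3.** *Let the eigenvalues of $C$ lie in $(0,1]$. Let the $p+1$ smallest, $\lambda_0<\dots<\lambda_p$, be simple, with eigenvectors $v_0,\dots,v_p$, and let $\lambda_p\le1/(q+1)$. Assume that*

a) *all minors of order $p$ of $Y^{\mathrm T}[v_0,\dots,v_p]$ are nonzero;*

b) *$r_0$ has a nonzero spectral component along each $v_j$;*

c) *if $p$ is odd, $E_m\neq1$ for $m=1,\dots,q$.*

*Then, for every sufficiently large $q_1$, all cycles exist and (3.2) holds with $\mu_m=1/(1+(-1)^pE_m)$. In particular, $\|r_k\|$ tends geometrically to infinity if $p$ is odd, and to zero if $p$ is even.*

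*Proof.* Put $V_j=\mathrm{span}\{v_0,\dots,v_{j-1}\}$ and $V=V_{p+1}$, and let $W$ be the sum of the other generalized eigenspaces. By a), $V\cap\ker Y^{\mathrm T}$ is spanned by a vector $v$ whose coordinates are all nonzero. So (V) holds. By c) and Lemma 1 iv), the spectral assumptions of Theorem 2 hold as well.

Let $j=p$ or $p+1$. By b), the spectral projection maps $K_j(r_0,C)$ bijectively onto $V_j$. As $V_j$ is a strictly dominant invariant subspace of $B$, the space $B^{q_1}K_j(r_0,C)$ has dimension $j$ and tends to $V_j$ when $q_1\to\infty$.

By a), $Y^{\mathrm T}$ is injective on $CV_p=V_p$. It is therefore injective on $CB^{q_1}K_p(r_0,C)$ for large $q_1$, which means that the first cycle exists. Its residual is a nonzero vector of $B^{q_1}K_{p+1}(r_0,C)\cap\ker Y^{\mathrm T}$, so the line it spans tends to that of $v$. Theorem 2 now gives (3.2). For odd $p$, Lemma 1 ii) shows that $|\mu_m|>1$. For even $p$ we have $0<\mu_m<1$. □

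**Remarks.** 1. For the TEA, a) says that $(y,v_j)\neq0$ for $j=0,\dots,p$. In both methods, a) and b) hold for almost all test vectors and starting vectors.

2. A long first cycle is not needed for failure on an open set. If $q_1\le q$, Theorems 1 and 2 give the same conclusion for all $r_0$ near $v$.

3. On the line spanned by $v$, longer cycles are of little help. If $\lambda_p<1/2$, Lemma 1 iii) gives $|\mu_m|\ge(1-2\lambda_p)^m$ for every $m$. When $\lambda_p$ is close to $\lambda_0$, the gain per basic step is thus at most about twice that of the basic iteration, whatever the width.

4. Let $q_k=1$, and write $(y,(\zeta I-B)^{-1}r_k)=N_k(\zeta)/D(\zeta)$, where $D$ is the characteristic polynomial of $B$. For the TEA, (2.2) and (2.3) say that $N_k$ is, in the nondegenerate case, a multiple of the remainder of $D$ on division by $\zeta N_{k-1}(\zeta)$. This is the penultimate remainder iteration of Lin [11]. In this case the stability condition of Theorem 2 corresponds to that of Aitken [1].

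## 4. Global analysis of the incomplete TEA

In Theorem 3 the first cycle must separate $\lambda_p$ from the next eigenvalue, and this may take as long as solving the system. We will now show that no such separation is needed for the TEA. Our first assumption is the following.

**(A1)** $r_0=\sum_iv_i$, where the $v_i$ are eigenvectors of $C$ for distinct eigenvalues $z_i\in(0,1]$ and $(y,v_i)>0$. At least $p+1$ of the $z_i$ are less than 1.

Let $\sigma$ be the positive measure with mass $(y,v_i)(1-z_i)^{q_1}$ at $z_i$, so that $\int g\,d\sigma=(y,g(C)B^{q_1}r_0)$. The second assumption involves a number $\varepsilon>0$. It says that the first extrapolation sees mainly slow modes.

**(A2)** $\displaystyle\int z\,g^2\,d\sigma\le\varepsilon\int g^2\,d\sigma$ for all $g\in\mathcal P_p$.

Let $\omega(z)=(z-\theta_1)\cdots(z-\theta_p)$ be the monic orthogonal polynomial of degree $p$ for $\sigma$. Its zeros $\theta_1<\dots<\theta_p$ lie strictly between the extreme points of the support. The first cycle therefore exists, and $P_1=\omega/\omega(0)$. Taking $g=\omega/(z-\theta_p)$ in (A2) gives $\theta_p\le\varepsilon$.

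Let $\Lambda$ be the support of $\sigma$ with the zeros of $\omega$ removed. This is the set of eigenvalues present in $r_1$. By orthogonality, $\omega$ changes sign $p$ times along $\Lambda$. Hence the $\theta_j$ cut $\Lambda$ into $p+1$ nonempty groups $G_0,\dots,G_p$, numbered from left to right. We define $S=\{\lambda_0<\dots<\lambda_p\}$ by
$$\begin{aligned}&\lambda_{j-1}=\max G_{j-1},\quad\lambda_j=\min G_j\qquad(j=p,\,p-2,\dots;\ j\ge1),\\&\lambda_0=\min\Lambda\qquad\text{if }p\text{ is even}.\end{aligned}\tag{4.1}$$
Note that $\min\Lambda$ is the smallest of the $z_i$.

Put $\Pi_1=1$ and $\Pi_k=\varphi_2\cdots\varphi_k$, so that $r_k=\Pi_k(C)r_1$. As long as $\Pi_k>0$ on $[0,1)$, we can define probability measures on $\Lambda$ by
$$\nu_1=\frac{\omega^2\sigma}{\int\omega^2d\sigma},\qquad\nu_k=\frac{\Pi_k\,\nu_1}{Z_k},\qquad Z_k=\int\Pi_k\,d\nu_1 .$$
The functional $g\mapsto(y,g(C)r_k)$ is a nonzero multiple of $g\mapsto\int(g/\omega)\,d\nu_k$. By (2.3) it vanishes on $\mathcal P_{p-1}$. Consequently
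$$\int\frac g\omega\,d\nu_k=\int\lfloor g/\omega\rfloor\,d\nu_k\quad\text{for every polynomial }g. \tag{4.2}$$
The next cycle polynomial is thus the solution, for $\nu=\nu_k$ and $m=q_{k+1}$, of
$$\begin{gathered}\varphi=(1-z)^mP,\qquad P\in\mathcal P_p,\qquad P(0)=1,\\ \int\lfloor z^j\varphi/\omega\rfloor\,d\nu=0,\qquad j=0,\dots,p-1.\end{gathered}\tag{4.3}$$
The following lemma describes this solution for an arbitrary measure concentrated near the origin.

**Lemma 2.** *For every sufficiently small $h>0$, depending on $p$ and $q$, there are $\eta>0$ and $0<\delta\le h/8$, depending only on $p$, $q$ and $h$, with the following property. Let $1\le m\le q$, let the zeros of $\omega$ lie in $[0,\delta]$, and let $\nu$ be a probability measure on $[0,1]$ with $\nu((h,1])\le\delta$. Then (4.3) has a unique solution, and*

i) *$\varphi>0$ on $[0,1)$ and $\varphi(h)\le2$;*

ii) *$(\log\varphi)^{(p+1)}\le-1$ on $[0,h]$;*

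iii) *$\varphi[h,z]\le-\eta$ for $h/2\le z\le1$;*

iv) *if $\int z\,d\nu\le3h/4$, then $\int\varphi\,d\nu\ge\varphi(h)$.*

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $p$ and $q$. We first treat the case where $\omega=z^p$ and $\nu$ is supported in $[0,h]$.

Put $c_i=\int(z/h)^id\nu$, so that $1=c_0\ge c_1\ge\dots\ge0$. Write $\varphi=\sum a_iz^i$ with $a_0=1$. With $l=p-j$, the conditions (4.3) become
$$\sum_{i\ge0}a_{l+i}\,h^ic_i=0,\qquad l=1,\dots,p. \tag{4.4}$$
We may take $a_1,\dots,a_p$ as the unknowns. Indeed, they determine $P$ as the Taylor polynomial of degree $p$ of $(1-z)^{-m}\varphi$, and the other coefficients of $\varphi$ are fixed affine functions of them. In these unknowns, (4.4) has matrix $I+O(h)$ and right-hand side $O(h)$. So for small $h$ it has a unique solution, and $a_1,\dots,a_p=O(h)$.

Let $P_*$ be the Taylor polynomial of degree $p$ of $(1-z)^{-m}$, and let
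$$\varphi_*=(1-z)^mP_*=1-\gamma_mz^{p+1}+\cdots .$$
We have shown that $P=P_*+O(h)$ and $\varphi=\varphi_*+O(h)$, coefficient by coefficient. Since $P_*\ge1$ on $[0,1]$, we obtain i). On $[0,h]$ we have $(\log\varphi)^{(p+1)}=-\gamma_m(p+1)!+O(h)$, which gives ii).

For iii) and iv) we need the leading terms of the coefficients. Define $\tau_j$ by the identity of formal power series $\sum\tau_ju^j=1/\sum c_iu^i$. In terms of $\tilde a_l=a_lh^{l-p-1}$, (4.4) reads
$$\sum_{i=0}^{p+1-l}\tilde a_{l+i}c_i=O(h)\quad(l=1,\dots,p),\qquad\text{where }\tilde a_{p+1}=-\gamma_m+O(h).$$
This system is unit triangular with bounded entries. Therefore
$$a_l=h^{p+1-l}\big(-\gamma_m\tau_{p+1-l}+O(h)\big),\qquad l=1,\dots,p+1. \tag{4.5}$$
The partial sums $Q_j=\tau_0+\dots+\tau_j$ satisfy
$$\sum_{j\ge0}Q_ju^j=\frac1{(1-u)\sum c_iu^i}=\frac1{1-\sum_{i\ge1}(c_{i-1}-c_i)u^i}.$$
Since $c_{i-1}\ge c_i$, it follows that $Q_0=1$ and $Q_j\ge(1-c_1)^j\ge0$. Now let
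$$T(u)=\sum_{l=0}^{p+1}\tau_{p+1-l}u^l=(u-1)\sum_{j=0}^pQ_ju^{p-j}+Q_{p+1}.$$
The second expression and the definition of the $\tau_j$ give
$$T[1,u]\ge u^p\ \ (u\ge0),\qquad T(1)\ge(1-c_1)^{p+1},\qquad\int T(z/h)\,d\nu=0. \tag{4.6}$$

For $h/2\le z\le1$, the divided difference of the monomial of degree $l$ at $h,z$ is $O(z^{l-1})$. Hence (4.5) and (4.6) yield
$$\varphi[h,z]=-\gamma_mh^p\,T[1,z/h]+O(z^{p+1})\le-\gamma_mz^p+O(z^{p+1}).$$
So there is $a\in(0,1)$, independent of $h$, such that $\varphi[h,z]\le-z^p/2$ for $h/2\le z\le a$. On $[a,1]$ we have $\varphi(z)-\varphi(h)=\varphi_*(z)-1+O(h)$. Moreover $\max_{[a,1]}\varphi_*<1$, because $P_*<(1-z)^{-m}$ on $(0,1)$. This proves iii) for small $h$.

Using (4.5) and (4.6) again, we get
$$\int\varphi\,d\nu-\varphi(h)=\gamma_mh^{p+1}\big(T(1)+O(h)\big).$$
If $c_1\le3/4$, then $T(1)\ge4^{-p-1}$, and iv) follows for small $h$.

Now fix $h$. In the special case just treated, the system is uniformly invertible. The inequalities $P>0$, $\varphi(h)\le2$, ii), iii) (with a suitable $\eta$) and iv) all hold with positive margins depending only on $p$, $q$ and $h$.

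In the general case, replace $\omega$ by $z^p$ and move the mass of $(h,1]$ to the point $h$. This brings us to the special case and does not increase $\int z\,d\nu$. It changes each moment of $\nu$ by at most $\delta$. The coefficients of the system (4.3) are polynomials in these moments and in the zeros of $\omega$, so they change by $O(\delta)$. The same is then true of the solution and of $\int\varphi\,d\nu$. The lemma follows by taking $\delta$ small enough. □

We fix such an $h$, small enough that also
$$\gamma_qh^p(1-h)^{-p-q}\le1/2, \tag{4.7}$$
and we set $\varepsilon=\varepsilon(p,q)=\delta h/4$. The next step is to show that mass cannot drift towards the fast modes, however many cycles are performed.

**Lemma 3.** *Assume (A1) and (A2) with this $\varepsilon$. Then all cycles exist, and for every $k$ the measure $\nu_k$ satisfies the assumption of Lemma 2. Moreover,*
$$\Pi_k(h)\le4Z_k. \tag{4.8}$$

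*Proof.* We know that $\theta_p\le\varepsilon\le\delta$. Taking $g=\omega$ in (A2) gives $\int z\,d\nu_1\le\varepsilon$, so $\nu_1((h,1])\le\delta/4$. This settles the case $k=1$.

Suppose that Lemma 2 applies to $\nu_1,\dots,\nu_{k-1}$. Then $\varphi_2,\dots,\varphi_k$ exist and satisfy i)–iv). For $j\le k$ put
$$R_j=\frac{Z_j}{\Pi_j(h)},\qquad R_j'=\int_{[h/2,h]}\frac{\Pi_j(z)}{\Pi_j(h)}\,d\nu_1=R_j\,\nu_j([h/2,h]).$$
We have $R_1=1$ and
$$\frac{R_{j+1}}{R_j}=\frac{\int\varphi_{j+1}\,d\nu_j}{\varphi_{j+1}(h)}.$$
By iii), the sequence $R_j'$ is nondecreasing.

If $\int z\,d\nu_j\le3h/4$ for all $j<k$, then iv) gives $R_k\ge1$. Otherwise let $j<k$ be the first index for which this fails. Then $R_j\ge1$ by iv), and
$$\frac{3h}4<\int z\,d\nu_j\le\frac h2+\frac h2\,\nu_j([h/2,h])+\delta .$$
Since $\delta\le h/8$, we get $\nu_j([h/2,h])\ge1/4$. Hence $R_k\ge R_k'\ge R_j'\ge1/4$. In both cases (4.8) holds.

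By iii), $\Pi_k(z)\le\Pi_k(h)$ for $z>h$. Therefore $\nu_k((h,1])\le4\nu_1((h,1])\le\delta$, which completes the induction. □

We can now prove the main result.

**Theorem 4.** *For all $p,q\ge1$ there is $\varepsilon=\varepsilon(p,q)>0$ such that the following holds under (2.1), (A1) and (A2). No cycle of the incomplete TEA breaks down, and*
$$\lim_{k\to\infty}\frac{r_k}{\mu_{q_2}\cdots\mu_{q_k}}=v,\qquad\mu_m=\frac1{1+(-1)^pE_m}. \tag{4.9}$$
*Here $v$ has nonzero components exactly at the eigenvalues (4.1), $E_m$ is given by (3.3) for these eigenvalues, and $0<E_m\le\lambda_0/2$ for $m\le q$. In particular:*

i) *if $p$ is odd, $\|r_k\|$ tends geometrically to infinity;*

ii) *if $p$ is even, $r_k\to0$, but $\liminf\|r_k\|/\|r_{k-1}\|\ge1-\lambda_0/2$, whereas the asymptotic factor of one basic iteration is $1-\lambda_0$.*

*Proof.* Below, $c$ and $K$ denote positive constants which may depend on all the data but not on $k$. We write $\nu_k(z)$ for the mass at $z$.

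*The fast modes disappear.* For $z\in\Lambda$ with $z>h$, Lemma 2 i), iii) and (4.8) give
$$\nu_k(z)\le4\,\frac{\Pi_k(z)}{\Pi_k(h)}\le4\Big(1-\frac{\eta(z-h)}2\Big)^{k-1}. \tag{4.10}$$

*At least $p+1$ modes remain.* Let $S_k$ consist of $p+1$ points of $\Lambda$ with the largest masses for $\nu_k$. Apply (4.2) to the monic $g\in\mathcal P_{p-1}$ which vanishes at the second, …, $p$-th heaviest points. The right-hand side is zero, so the largest mass is at most $K$ times the $(p+1)$-th largest. The largest mass is at least $1/|\Lambda|$, and hence $\nu_k\ge c$ on $S_k$. By (4.10), $S_k\subset(0,h]$ for large $k$.

*All other modes disappear.* Let $U_k=\log(\Pi_k/Z_k)$. On $\Lambda$ we have $U_k=\log(\nu_k/\nu_1)$. Thus $U_k\le K$ on $\Lambda$ and $|U_k|\le K$ on $S_k$. By Lemma 2 ii),
$$U_k^{(p+1)}\le-(k-1)\quad\text{on }[0,h].$$
Let $\chi_k(z)=\prod_{\lambda\in S_k}(z-\lambda)$. There are finitely many possible sets $S_k$, so the polynomial interpolating $U_k$ on $S_k$ is bounded on $[0,h]$, independently of $k$. For $z\in\Lambda\setminus S_k$ with $z\le h$, the interpolation error formula gives
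$$U_k(z)=O(1)-d_k(z)\chi_k(z),\qquad d_k(z)\ge\frac{k-1}{(p+1)!}.$$
For large $k$, a negative value of $\chi_k(z)$ would contradict $U_k(z)\le K$. So $\chi_k(z)>0$, and then $U_k(z)\le K-ck$. For $z>h$ the inequality $\chi_k(z)>0$ is obvious. Together with (4.10), this shows that for large $k$
$$\chi_k(z)>0\quad\text{and}\quad\nu_k(z)\le Ke^{-ck}\qquad\text{for all }z\in\Lambda\setminus S_k. \tag{4.11}$$

*The remaining modes are those of (4.1).* For $\lambda\in S_k$, apply (4.2) to $g=\chi_k/(z-\lambda)$. This polynomial is monic of degree $p$, so the right-hand side equals 1. With (4.11) we obtain
$$\nu_k(\lambda)=\frac{\omega(\lambda)}{\chi_k'(\lambda)}+O(e^{-ck}). \tag{4.12}$$
Hence, for large $k$, $\omega$ alternates in sign along $S_k$. So $S_k$ has exactly one point in each group $G_j$.

For $j=p,p-2,\dots$ with $j\ge1$, the polynomial $\chi_k$ is negative between its zeros in $G_{j-1}$ and $G_j$. If $p$ is even, it is also negative to the left of its first zero. By (4.11), these intervals contain no point of $\Lambda$. This forces $S_k=S$ for all large $k$.

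*The rate.* Let $u_z$ be the eigencomponent of $r_1$ at $z\in\Lambda$. By (4.11) and (4.12),
$$\frac{r_k}{Z_k}=\sum_{z\in\Lambda}\frac{\nu_k(z)}{\nu_1(z)}\,u_z$$
converges to a vector whose nonzero components are exactly those at $S$. For $\lambda\in S$, (4.12) also gives
$$(1-\lambda)^{q_k}P_k(\lambda)=\frac{Z_k}{Z_{k-1}}\,\frac{\nu_k(\lambda)}{\nu_{k-1}(\lambda)}=\frac{Z_k}{Z_{k-1}}\big(1+O(e^{-ck})\big).$$
We interpolate $P_k$ on $S$ and evaluate at 0. This yields
$$1=\frac{Z_k}{Z_{k-1}}\big(H_{q_k}(0)+O(e^{-ck})\big).$$
Since $S\subset(0,h]$, Lemma 1 i) and (4.7) show that $0<E_m\le\lambda_0/2$. In particular $H_m(0)>0$. Thus $Z_k/Z_{k-1}=\mu_{q_k}(1+O(e^{-ck}))$, and $Z_k/(\mu_{q_2}\cdots\mu_{q_k})$ has a positive limit. This proves (4.9).

For odd $p$ all the $\mu_m$ exceed 1. For even $p$ we have $1-\lambda_0/2\le\mu_m<1$, and $\lambda_0$ is the smallest eigenvalue present in $r_0$. This gives i) and ii). □

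The assumptions can be verified for the usual symmetric splittings.

**Corollary 1.** *Let $A$ and $M$ be symmetric positive definite, let $M-A$ be positive semidefinite, and let $y=f-Ax_0$. Under (2.1), the conclusions of Theorem 4 hold in each of the following cases.*

a) *The eigenvalues of $M^{-1}A$ are at most $\varepsilon(p,q)$, and $r_0$ has components at more than $p$ distinct eigenvalues. Here $q_1\ge1$ is arbitrary.*

b) *Let $\sigma_0$ be the probability measure with masses proportional to $(y,v_i)$ at the points $z_i$. There are $p+1$ subsets of $(0,\varepsilon/4]$, at mutual distances at least $\alpha>0$ and each of $\sigma_0$-measure at least $\alpha$, and*
$$q_1\ge\frac4\varepsilon\,\log\frac{2(p+1)^2}{\varepsilon\,\alpha^{2p+1}} .$$

*Proof.* The matrix $C$ is self-adjoint for the inner product $(M\cdot,\cdot)$, and its eigenvalues lie in $(0,1]$. Since $y=Mr_0$, we have $(y,v_i)=(Mv_i,v_i)>0$. So (A1) holds in both cases. In case a), (A2) is immediate.

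In case b), normalize $\sigma$ so that $\sigma=(1-z)^{q_1}\sigma_0$. Let $g\in\mathcal P_p$ with $\max_{[0,1]}|g|=1$. On at least one of the $p+1$ subsets we have $|g|\ge\alpha^p/(p+1)$ everywhere. Otherwise, Lagrange interpolation at one point of each subset would give $|g|<1$ on $[0,1]$. Therefore
$$\int g^2d\sigma\ge\frac{\alpha^{2p+1}}{(p+1)^2}\Big(1-\frac\varepsilon4\Big)^{q_1}.$$
On the other hand,
$$\int zg^2d\sigma\le\frac\varepsilon2\int g^2d\sigma+\Big(1-\frac\varepsilon2\Big)^{q_1}.$$
Since $1-\varepsilon/2\le e^{-\varepsilon/4}(1-\varepsilon/4)$, the condition on $q_1$ gives (A2). □

**Remarks.** 1. Case a) covers every symmetric positive definite system, for Richardson's iteration with step at most $\varepsilon/\|A\|$. For odd $p$ the method then diverges from every starting vector whose residual has more than $p$ modes. In the same situation the incomplete RRE reduces the residual at least by the factor $\|B\|^{p+q_k}$ in each cycle, by its minimizing property.

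2. We have not computed $\varepsilon(p,q)$. For $p=1$ there is an explicit substitute for (A2): (4.9) and i) hold under (A1) if all $z_i<1/(q+1)$.

To see this, note that (4.3) now reads $\int\varphi[\theta_1,z]\,d\nu=0$. It forces $\varphi'(\xi)=0$ for some $\xi\in(0,1/(q+1))$. The homogeneous solution $z(1-z)^m$ is thereby excluded, and
$$\varphi=(1-z)^m\Big(1+\frac{mz}{1-(m+1)\xi}\Big).$$
This polynomial is positive on $[0,1)$, and $(\log\varphi)''\le-1$ there. By convexity of $(1-z)^{-m}$, we also have $H_m(0)\ge(1-\lambda_1)^{-m-1}(1-(m+1)\lambda_1)>0$. The proof of (4.9) then applies with $h=\max z_i$.

3. The sign condition in (4.11) is a form of Gale's evenness condition for the facets of a cyclic polytope [6]. The signs of the eigencomponents never change after the first cycle, and they select one facet.

## 5. Examples

The following examples are exact calculations.

*Example 1*

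Let $p=q=1$, so that the TEA and the MMPE coincide. Take $B=\mathrm{diag}(0.8,\,0.6)$ and $y=(1,1)^{\mathrm T}$. After the first cycle the residual is a multiple of $v=(1,-1)^{\mathrm T}$. We have $(y,Bv)=0.2$ and $(y,B^2v)=0.28$, so the next cycle maps $v$ to
$$\frac{B^2v-1.4\,Bv}{1-1.4}=1.2\,v .$$
This agrees with (3.3), which gives $E_1=1/6$. Each basic iteration reduces the residual by at least 20 per cent, and each cycle increases it by 20 per cent.

For $B=\mathrm{diag}(0.4,\,0.2)$ the same calculation gives the factor $-0.2$. Some assumption that the modes are slow is therefore necessary in Theorems 3 and 4.

*Example 2*

Let $A=\mathrm{tridiag}(-1,2,-1)$ be of order $N$, and let $M=4I$, $f=e_1$, $x_0=0$ and $y=e_1$. The basic iteration is Jacobi's method with relaxation factor $1/2$. Since $K_p(e_1,B)=\mathrm{span}\{e_1,\dots,e_p\}$, the TEA coincides here with the MMPE based on the first $p$ coordinate vectors.

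The eigenvalues of $C$ are $z_j=\sin^2\frac{j\pi}{2N+2}$, and $\sigma_0$ has the masses $\frac2{N+1}\sin^2\frac{j\pi}{N+1}$. As $N\to\infty$, $\sigma_0$ tends to the measure with density $\frac8\pi\sqrt{z(1-z)}$. Hence Corollary 1 b) applies to all large $N$, with a number $q_1$ that depends only on $p$ and $q$.

Fix such a $q_1$. The $\theta_j$ tend to the zeros $\theta_j^*$ of the Jacobi polynomial of degree $p$ for the weight $z^{1/2}(1-z)^{q_1+1/2}$ on $[0,1]$. For odd $p$, (4.1) and Lemma 1 i) give
$$\lim_{N\to\infty}E_m\ge\gamma_m\,(\theta_1^*\theta_3^*\cdots\theta_p^*)^2>0 .$$
Both methods therefore diverge, with a growth factor that stays away from 1 as the mesh is refined.

For even $p$, a longer first cycle can make the later cycles much slower. Let $N$ be large and take $q_1$ as large as Theorem 3 requires. Then $S=\{z_1,\dots,z_{p+1}\}$ and
$$E_m\sim\gamma_m\,\big((p+1)!\big)^2\Big(\frac\pi{2N+2}\Big)^{2p+2}.$$
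Each further digit costs on the order of $N^{2p+2}$ cycles, while the basic iteration alone needs on the order of $N^2$ steps.

## References

1. Aitken, A.C. (1951): Studies in practical mathematics VI. On the factorization of polynomials by iterative methods, Proc. Roy. Soc. Edinburgh Sect. A 63, 174–191
2. Akaike, H. (1959): On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11, 1–16
3. Brezinski, C. (1975): Généralisations de la transformation de Shanks, de la table de Padé et de l'ε-algorithme, Calcolo 12, 317–360
4. Colbrook, M.J., Stepaniants, G., Townsend, A. (2026): A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659
5. Forsythe, G.E. (1968): On the asymptotic directions of the s-dimensional optimum gradient method, Numer. Math. 11, 57–76
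6. Gale, D. (1963): Neighborly and cyclic polytopes, in: Convexity, Proc. Sympos. Pure Math. 7, pp. 225–232, Amer. Math. Soc.
7. Gander, W., Golub, G.H., Gruntz, D. (1990): Solving linear equations by extrapolation, in: Supercomputing, NATO ASI Series, Springer
8. Jbilou, K. (2026): A survey of scalar and vector extrapolation, arXiv:2602.01301
9. Jbilou, K., Sadok, H. (1995): Analysis of some vector extrapolation methods for solving systems of linear equations, Numer. Math. 70, 73–89
10. Jbilou, K., Sadok, H. (1999): LU implementation of the modified minimal polynomial extrapolation method for solving linear and nonlinear systems, IMA J. Numer. Anal. 19, 549–561
11. Lin, S.N. (1941): A method of successive approximations of evaluating the real and complex roots of cubic and higher-order equations, J. Math. Phys. 20, 231–242
12. Pugachev, B.P. (1978): Acceleration of the convergence of iterative processes and a method for solving systems of nonlinear equations, U.S.S.R. Comput. Math. Math. Phys. 17, 199–207
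13. Sidi, A. (1988): Extrapolation vs. projection methods for linear systems of equations, J. Comput. Appl. Math. 22, 71–88
14. Sidi, A., Ford, W.F., Smith, D.A. (1986): Acceleration of convergence of vector sequences, SIAM J. Numer. Anal. 23, 178–196
15. Sidi, A., Shapira, Y. (1998): Upper bounds for convergence rates of acceleration methods with initial iterations, Numer. Algorithms 18, 113–132
16. Smith, D.A., Ford, W.F., Sidi, A. (1987): Extrapolation methods for vector sequences, SIAM Rev. 29, 199–233
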